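# The Blocklength of One-Way Secret-Key Generation from Degraded Compound Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-way Secret-Key capacity of a degraded compound source has a known single-letter formula. The formula does not tell how long the source must be observed before any key can be generated. In this work, this blocklength is determined in the worst case, up to logarithmic factors, for sources with one marginal state and with error probability and security index at most $1/10$. Let the alphabets of the transmitter and the receiver have large sizes $a\le b$, and let the capacity be at least $c$, where $a^{-1/2}\le c\le 1/4$. Then about $b\sqrt a/c$ samples always suffice for $b$ key bits, and some sources need about as many for the first bit. For $a=b=k$ and $c=1/4$, the blocklength is $k^{3/2}$ up to logarithmic factors. In the same sense, it is $k$ if the eavesdropper has no source observation, and $k^2$ if degradedness is required only within each state. Thus, degradedness across different states reduces the blocklength polynomially.

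## I. Introduction

Two terminals which observe correlated components of a source can generate a Secret-Key (SK) by public communication [1], [2]. If the source statistic is only known to lie in a given set, the source is called compound, and one protocol has to be reliable and secure for the whole set.

Tavangaran, Boche, and Schaefer [3] studied this model with one-way communication. Their main result is a single-letter capacity formula for degraded compound sources. Here, every possible eavesdropper channel is a degraded version of every possible receiver channel with the same transmitter marginal. Infinite compound sources with a communication constraint were treated in [4], quantum sources in [5], and universal fixed-rate codes in [6]. These results fix the alphabets and let the blocklength $n$ grow.

The present work asks how large $n$ has to be. The proof in [3] approximates the source by up to $(n^3+1)^{|\mathcal X||\mathcal Y||\mathcal Z|}$ states. If both legitimate alphabets have size $k$ and the capacity is constant, type counting gives a key from $O(k^2\log k)$ samples. This is about the number needed to learn the joint distribution. It is natural to ask whether a key can be generated earlier, and whether the eavesdropper affects the answer.

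Finite blocklength results on related models do not settle this question. The second-order analysis in [7] assumes a known source. The universal protocol in [8] loses only $O(\sqrt{n\log n})$ key bits, but it is interactive and the alphabets are fixed. One-shot achievability bounds for compound wiretap channels are given in [9]. A link between SK generation and independence testing was established in [10], and independence can be tested with $O(k)$ samples [11], [12].

It is shown here that the worst-case blocklength for degraded compound sources with one marginal state is $k^{3/2}$, up to logarithmic factors. This lies strictly between testing and learning. The Markov chains between different states, which are used in [3] only for the converse, are what make a key possible before the source can be learned.

Section II presents the model. Section III states the results with proof sketches. Section IV gives the complete proofs and credits the tools used. Section V concludes the paper.

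*Notation:* $\log$ has base 2, $\ln$ is the natural logarithm, and $[m]:=\{1,\dots,m\}$. Entropy $H$, binary entropy $h$, mutual information $I$, and divergence $D$ are in bits. All alphabets are finite. $\|\cdot\|$ is the 1-norm, and $\mathrm{TV}(P,Q):=\frac12\|P-Q\|$ for Probability Distributions (PDs) $P,Q$. $N(x|x^j)$ counts the occurrences of $x$ in $x^j$. A Markov chain is written $X-Y-Z$.

## II. SK Generation Model

The transmitter (Alice), the receiver (Bob), and the eavesdropper (Eve) observe $X^n$, $Y_s^n$, and $Z_s^n$ respectively. These consist of $n$ independent and identically distributed (iid) samples from $P_{XYZ,s}$. The state $s$ is unknown to Alice and Bob.

**Definition 1.** A *compound source* is a family $\mathfrak S=\{P_{XYZ,s}\}_{s\in\mathcal S}$ on $\mathcal X\times\mathcal Y\times\mathcal Z$, where $\mathcal S$ is arbitrary. Throughout this work, it has one marginal state, i.e. $P_X$ does not depend on $s$. Define
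$$H^*:=\inf_{t\in\mathcal S}H(X|Z_t),\qquad R(\mathfrak S):=\inf_{r\in\mathcal S}I(X;Y_r)-\sup_{t\in\mathcal S}I(X;Z_t).$$

With several marginal states, Alice would first identify her marginal as in [3]. The cost of this step depends on the distances between the marginals and is not studied here.

**Definition 2.** The source is *degraded* if for all $r,t\in\mathcal S$, the PDs $P_{XY,r}$ and $P_{XZ,t}$ have a joint extension with $X-Y_r-Z_t$. It is *state-wise degraded* if $X-Y_s-Z_s$ holds for each $s$.

By [3, Theorem 3], the one-way SK capacity of a degraded source is $R(\mathfrak S)$. The direct part of that proof does not use degradedness, so $R(\mathfrak S)$ is an achievable rate whenever it is positive.

**Definition 3.** In a *protocol* of blocklength $n$, Alice computes a public message $M$ and a key $K_{\rm A}\in\mathcal K$ from $X^n$. Bob computes $K_{\rm B}$ from $(M,Y_s^n)$. Both may use private randomness. The protocol is *$\delta$-good* if for all $s\in\mathcal S$,
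$$\Pr(K_{\rm A}\ne K_{\rm B})\le\delta,\qquad \log|\mathcal K|-H(K_{\rm A}|M,Z_s^n)\le\delta .$$
The second quantity is the security index used in [3]. Let $\ell(\mathfrak S,n)$ be the largest $\log|\mathcal K|$ of a $\frac1{10}$-good protocol, and let
$$n^*(\mathfrak S):=\min\{n:\ell(\mathfrak S,n)\ge1\}.$$

The protocols in [3] are deterministic. So is the protocol constructed below for degraded sources, while all converse results allow private randomness.

## III. Blocklength Results

In the following, $a,b\ge2$ are integers with $|\mathcal X|\le a$ and $|\mathcal Y|\le b$, and $\Lambda:=\log(abn)$. The first theorem gives a key length which depends neither on $|\mathcal S|$ nor on $|\mathcal Z|$.

**Theorem 1.** *There is an absolute constant $A_1\ge1$ with the following property. For every degraded compound source with capacity $C$ and every $n$, there is a deterministic $\min\{\frac1n,\frac1{10}\}$-good protocol of blocklength $n$ with*
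$$\log|\mathcal K|\ \ge\ \frac{C^2n^2}{A_1\Lambda^2(n+ab)}-A_1\Lambda\big(b+\sqrt{n\Lambda}\big).\tag{1}$$

*Proof sketch:* Bob groups the positions according to his own symbol. In each group he predicts Alice's symbols, starting from one of Eve's posterior PDs. By degradedness, this makes him as good as Eve, at a cost of $O(\Lambda)$ bits per group. Repetitions of Alice's symbols within the groups then give him an advantage of about $C^2n^2/(n+ab)$ bits. Hashing turns the net advantage into a key. ∎

The main result shows that the cost of order $b$ in (1) cannot be avoided, even for a key of one bit.

**Theorem 2.** *There are absolute constants $a_0$ and $A_2$ with the following property. Let $a_0\le a\le b$ and $a^{-1/2}\le c\le\frac14$, and set*
$$n_0:=\frac{b\sqrt a}{c}.$$
*Let $\ell^*(n)$ be the infimum of $\ell(\mathfrak S,n)$ over all degraded compound sources with $|\mathcal X|\le a$, $|\mathcal Y|\le b$, and capacity at least $c$.*

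*a) If $n\le n_0/(A_2\sqrt{\log b})$, then $\ell^*(n)=0$.*

*b) If $n\ge A_2\,n_0\log^7b$, then*
$$\max\Big\{b,\ \frac{c^2n^2}{A_2\Lambda^2(n+ab)}\Big\}\le\ell^*(n)\le\frac{16c^2n^2}{ab}.$$

*Proof sketch:* For part a), Eve sees a fraction of about $c/\sqrt a$ of Alice's symbols. Bob receives the same symbols under an unknown labeling, and he also has an unknown noisy channel. Before $n_0$, he has seen too few repetitions to exploit either of them. Eve can then simulate his entire observation, averaged over the states, and run his decoder. ∎

Hence the guaranteed key length jumps from zero to at least $b$ bits within a polylogarithmic factor of $n_0$. It then grows quadratically up to $n=ab$, again up to logarithmic factors. The last theorem compares three assumptions on Eve.

**Theorem 3.** *There is an absolute constant $A_3$ such that the following holds for all sufficiently large $k$. Among the compound sources with $|\mathcal X|,|\mathcal Y|\le k$ and $R(\mathfrak S)\ge\frac14$, the supremum of $n^*(\mathfrak S)$ over each class below lies between the stated bounds.*

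| Class of sources | Lower bound | Upper bound |
|---|---|---|
| a) $Z$ constant | $k$ | $A_3\,k\log^2k$ |
| b) degraded | $k^{3/2}/(A_3\sqrt{\log k})$ | $A_3\,(k\log k)^{3/2}$ |
| c) state-wise degraded | $k^2/(A_3\log k)$ | $A_3\,k^2\log k$ |

*The upper bound in c) holds without any degradedness assumption.*

## IV. Proofs

Subsection IV-A collects known results. Subsection IV-B proves the coding and simulation lemmas, and Subsection IV-C proves the theorems.

### A. Preliminaries

**Lemma 1.**

1. *([13]) If a function $F$ of $n$ independent variables changes by at most $B$ when one variable is changed, then each of the events $F-\mathbb EF\ge t$ and $F-\mathbb EF\le-t$, with $t>0$, has probability at most $e^{-2t^2/(nB^2)}$.*
2. *(Leftover hashing [14], [15]) Let $P_{UV}$ be a sub-probability distribution and $Q$ a PD with $P_{UV}(u,v)\le2^{-\lambda}Q(v)$. Let $f_\sigma$ be a 2-universal hash function with $j$ output bits and an independent seed $\sigma$. Then $\|P_{f_\sigma(U)\sigma V}-P_{\rm unif}\times P_{\sigma V}\|\le2^{(j-\lambda)/2}$.*
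3. *([16, Problem 3.10]) PDs $P,Q$ on $\mathcal U$ with $\mathrm{TV}(P,Q)=\tau$ satisfy $|H(P)-H(Q)|\le\tau\log|\mathcal U|+h(\tau)$.*
4. *([11], [12]) With $O(k/\tau^2)$ samples and error probability at most $0.1$, one can distinguish the product PDs on $[k]^2$ from the PDs at distance $\mathrm{TV}\ge\tau$ from every product PD.*

For $\theta\in\mathbb N$, two random partitions of a finite set $\mathcal B$ are used. Both are built by inserting the elements one at a time.

- *Type 0:* element $i+1$ joins an existing block $E$ with probability $|E|/(\theta+i)$.
- *Type 1:* element $i+1$ joins each existing block with probability $1/\theta$.

Otherwise, the element opens a new block. The resulting PD $p_{\mathcal B}$ does not depend on the order of insertion [18]. Type 1 is the pattern of equalities among iid uniform variables on $[\theta]$.

**Lemma 2** ([17], [18]). *Draw a PD uniformly from the simplex of PDs on $[\theta]$, and then take iid samples from it. Given the first $j$ samples $y^j$, the next one equals $y$ with probability $(1+N(y|y^j))/(\theta+j)$. Equivalently, one draws a type 0 partition of the positions and gives the blocks iid uniform labels in $[\theta]$.*

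### B. Coding and Simulation Lemmas

Let $n\ge2$, so that $\Lambda\ge3$, and define
$$\epsilon:=2^{-3\Lambda},\qquad\Delta:=6\Lambda\sqrt{n\Lambda}.$$
For any variable $V$ jointly distributed with $X$, iid samples satisfy
$$\Pr\big\{\,|-\log P^n_{X|V}(X^n|V^n)-nH(X|V)|>\Delta\big\}\le2\epsilon.\tag{2}$$
Indeed, $\Pr\{-\log P_{X|V}(X|V)>t\}\le a2^{-t}$. Truncating each summand at $4\Lambda$ therefore changes the sum with probability at most $\epsilon$, and changes its mean by at most 1. By Lemma 1.1, the truncated sum deviates from its mean by more than $5\Lambda\sqrt{n\Lambda}$ with probability at most $2e^{-25\Lambda/8}\le\epsilon$.

The next lemma is the usual combination of reconciliation and privacy amplification [15], with the seed taken from the source.

**Lemma 3.** *Suppose that lists $\mathcal L(y^n)\subset\mathcal X^n$ of size at most $2^u$ satisfy $\Pr\{X^n\notin\mathcal L(Y_s^n)\}\le2\epsilon$ for all $s$. Let $\ell$ be an integer with $1\le\ell\le nH^*-u-4\Delta$. Then $n\ge1728$, and there is a deterministic $\frac1{4n}$-good protocol of blocklength $3n$ with $\ell$ key bits.*

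*Proof.* Some list is nonempty, so $u\ge0$. Hence $n\Lambda\ge nH(X)\ge4\Delta$, which gives $n\ge576\Lambda\ge1728$. Let
$$\mathcal T:=\{x^n:|-\log P_X^n(x^n)-nH(X)|\le\Delta\},$$
and set $w:=\lceil nH(X)+\Delta\rceil$ and $v:=\lceil u+3\Lambda\rceil$. Then $|\mathcal T|\le2^w$ and
$$v+\ell\le nH^*-\Delta-6\Lambda\le w.\tag{3}$$
Fix a map $\iota$ from $\mathcal X^n$ to the field $\mathbb F_{2^w}$ which is injective on $\mathcal T$.

Assume first that a uniform public seed $\sigma\in\mathbb F_{2^w}$ is available. Alice publishes the first $v$ bits of $\sigma\cdot\iota(X^n)$ and keeps the next $\ell$ bits as her key. Every prefix of this product is 2-universal on $\mathcal T$. Bob looks for a sequence in $\mathcal L(Y_s^n)\cap\mathcal T$ which agrees with the message. His error probability is at most $4\epsilon+2^{u-v}\le5\epsilon$.

By (2), outside an event of probability at most $4\epsilon$, we have $X^n\in\mathcal T$ and $P^n_{X|Z,s}(X^n|Z_s^n)\le2^{-nH^*+\Delta}$. Apply Lemma 1.2 and (3) to the remaining sub-probability distribution. It follows that the conditional PD of the key, given Eve's knowledge, is on average within $\mathrm{TV}\le5\epsilon$ of uniform.

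Now Alice computes $\sigma$ from her other $2n$ samples and publishes it. The set $\mathcal T^2$ has probability at least $1-4\epsilon$, and each of its elements has probability at most $2^{-2nH(X)+2\Delta}\le\epsilon2^{-w}$. Assign these elements successively to the currently least probable seed value, and assign all other sequences arbitrarily. Every seed value then has probability at least $(1-5\epsilon)2^{-w}$.

Thus the error probability and the average distance from uniformity each increase by at most $5\epsilon$. Given $\sigma$, Eve's last $2n$ samples are independent of the first block. By Lemma 1.3 and the concavity of $h$, the security index is at most
$$10\epsilon\ell+h(10\epsilon)\le10\epsilon n\log a+2\sqrt{10\epsilon}\le\frac1{4n}.$$
The error probability $10\epsilon$ satisfies the same bound. ∎

For a PD $\mu$ on $\mathcal X$ and $\theta\in\mathbb N$, define the Pólya PD [17] on sequences by
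$$Q_{\mu,\theta}(x_{j+1}|x^j):=\frac{\theta\mu(x_{j+1})+N(x_{j+1}|x^j)}{\theta+j}.$$
Let $Q_{\mu,\infty}$ be the iid law of $\mu$. All these PDs are invariant under permutations of the sequence. Smoothing of this kind is standard in large-alphabet prediction [19]. The next lemma bounds its gain over $\mu$, even when the samples are too few to estimate their PD.

**Lemma 4.** *Let $\mu(x)\ge1/(an)$ for all $x$, and let $X_1,X_2,\dots$ be iid with PD $\nu$. For $\theta\in\mathbb N$ and $j\ge0$,*
$$\mathbb E\ln\frac{Q_{\mu,\theta}(X_{j+1}|X^j)}{\mu(X_{j+1})}\ \ge\ \frac j\theta\Big(\frac{D(\nu\|\mu)}{\Lambda}-\frac{4(a+j)}\theta\Big).$$

*Proof.* The case $j=0$ is trivial. Let $N$ and $N'$ be binomial with parameters $(j,p)$ and $(j-1,p)$. For $B>0$, Jensen's inequality gives
$$\mathbb E\ln\Big(1+\frac NB\Big)\ge\mathbb E\frac N{B+N}=jp\,\mathbb E\frac1{B+1+N'}\ge\frac{jp}{B+1+jp}.$$
Use this with $B=\theta\mu(x)$ and $p=\nu(x)$, together with $\ln(1+j/\theta)\le j/\theta$. The left side of the claim is then at least
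$$\frac j\theta\Big(\sum_x\frac{\nu(x)^2}{\mu'(x)}-1\Big),\qquad \mu':=\mu+\frac{1+j\nu}\theta .$$
Put $\rho:=\nu/\mu$ and $f:=\min\{\rho,2\}$. Since $\nu^2/\mu'\ge2f\nu-f^2\mu'$ and $f^2\le4$,
$$\sum_x\frac{\nu(x)^2}{\mu'(x)}-1\ge\sum_x\mu(x)\psi(\rho(x))-\frac{4(a+j)}\theta ,$$
where $\psi(\rho):=(\rho-1)^2$ for $\rho\le2$ and $\psi(\rho):=2\rho-3$ for $\rho>2$.

The quantity $\rho\ln\rho-\rho+1$ is always at most $(\rho-1)^2$. For $\rho>2$, it is also at most $(\rho-1)\ln\rho\le(2\rho-3)\ln\rho$. As $\rho\le2^\Lambda$, it is at most $(\Lambda\ln2)\,\psi(\rho)$ in both ranges. Averaging under $\mu$ gives $\sum_x\mu(x)\psi(\rho(x))\ge D(\nu\|\mu)/\Lambda$. ∎

The next lemma is the main tool for the converse. It shows that a random partition can be generated by a party who may form nontrivial blocks only inside a random subset of the elements. The proof inverts the erasure operator, an idea familiar from population recovery [20]. The point here is that the inverse remains nonnegative on small sets.

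A partition of a subset is always extended to the whole set by adding singletons.

**Lemma 5.** *Fix a partition type, $\theta\in\mathbb N$, and $\beta\in(0,1)$, and set $\omega:=\beta^2\theta$. Define $\mathrm{err}(N):=0$ for $N\le\omega/10$ and $\mathrm{err}(N):=(24N/\omega)^N$ otherwise. There are PDs $\tilde q_{\mathcal A}$ on the partitions of finite sets $\mathcal A$ with the following property. If $\mathcal A$ contains each element of a finite set $\mathcal B$ independently with probability $\beta$, then*
$$\mathrm{TV}\big(\mathbb E\,\tilde q_{\mathcal A},\,p_{\mathcal B}\big)\le\mathbb E\,\mathrm{err}(|\mathcal A|).\tag{4}$$
*Moreover, a binomial variable $N$ with mean at most $\omega/150$ satisfies*
$$\mathbb E\,\mathrm{err}(N)\le2^{1-\omega/10}.\tag{5}$$

*Proof.* Define the signed measure of total mass one
$$q_{\mathcal A}:=\beta^{-|\mathcal A|}\sum_{\mathcal A'\subset\mathcal A}(\beta-1)^{|\mathcal A|-|\mathcal A'|}\,p_{\mathcal A'} .$$
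The coefficient of $p_{\mathcal A'}$ in $\mathbb E\,q_{\mathcal A}$ is
$$\sum_{\mathcal A:\,\mathcal A'\subset\mathcal A\subset\mathcal B}(\beta-1)^{|\mathcal A|-|\mathcal A'|}(1-\beta)^{|\mathcal B|-|\mathcal A|}.$$
This equals one for $\mathcal A'=\mathcal B$ and zero otherwise. Therefore
$$\mathbb E\,q_{\mathcal A}=p_{\mathcal B}.\tag{6}$$

*Step 1: a recurrence.* Fix $\mathcal A$, and write $N:=|\mathcal A|$, $\rho:=N/\omega$, and $\tau:=1-\beta$. Let a partition $\pi$ of $\mathcal A$ have $l$ non-singleton blocks, with union $\mathcal D$ of size $d$. Adding $j$ singletons to the restriction $\pi_{\mathcal D}$ multiplies its probability by $\gamma_j$, where
$$\gamma_j=\prod_{i=0}^{j-1}\frac\theta{\theta+d+i}\quad\text{(type 0)},\qquad\gamma_j=\prod_{i=0}^{j-1}\frac{\theta-l-i}\theta\quad\text{(type 1)}.$$
Let $\Phi$ be the linear functional on polynomials in $\xi$ with $\Phi(\xi^j)=\gamma_j$. Set $G_i:=\Phi((\xi-\tau)^i)$ and $g_i:=\beta^{-i}G_i$. By the binomial theorem,
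$$q_{\mathcal A}(\pi)=\beta^{-d}\,p_{\mathcal D}(\pi_{\mathcal D})\,g_{N-d}.\tag{7}$$

Checking on monomials shows that every polynomial $f$ satisfies
$$\Phi\big((\theta+d)\xi f+\xi^2f'\big)=\theta\,\Phi(f)\quad\text{(type 0)},$$
$$\theta\,\Phi(\xi f)=\Phi\big((\theta-l)f-\xi f'\big)\quad\text{(type 1)}.$$
For $f=(\xi-\tau)^i$, with $G_{-1}:=0$, these identities become
$$(\theta+d+i)\,G_{i+1}=\big(\beta\theta-\tau(d+2i)\big)G_i-i\tau^2G_{i-1}\quad\text{(type 0)},$$
$$\theta\,G_{i+1}=(\beta\theta-l-i)\,G_i-i\tau\,G_{i-1}\quad\text{(type 1)}.$$
Divide by $\theta\beta^{i+1}$. For both types and $0\le i<N-d$, we obtain
$$(1+\epsilon_1)\,g_{i+1}=(1-\epsilon_2)\,g_i-\epsilon_3\,g_{i-1},\tag{8}$$
with coefficients $\epsilon_1,\epsilon_3\in[0,\rho]$ and $\epsilon_2\in[0,2\rho]$ depending on $i$. The initial values are $g_{-1}=0$ and $g_0=1$.

*Step 2: small sets.* Let $\rho\le1/10$. If $g_i>0$ and $g_i\ge g_{i-1}/2$, then (8) gives
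$$g_{i+1}\ge\frac{1-4\rho}{1+\rho}\,g_i\ge\frac{g_i}2.$$
By induction and (7), $q_{\mathcal A}$ is a PD. In this case, set $\tilde q_{\mathcal A}:=q_{\mathcal A}$.

*Step 3: large sets.* Let $\rho>1/10$, and let $\tilde q_{\mathcal A}$ be concentrated on the partition into singletons. By (8), $|g_i|\le(1+3\rho)^i$.

If a partition of $d\le N$ elements has no singleton, then at least $d/2$ elements have joined an existing block. Each does so with conditional probability at most $N/\theta$. The probability of having no singleton is thus at most $2^d(N/\theta)^{d/2}=(2\beta\sqrt\rho)^d$. Summing (7) in absolute value gives
$$\|q_{\mathcal A}\|\le\sum_{d=0}^N\binom Nd(2\sqrt\rho)^d(1+3\rho)^{N-d}\le(2+4\rho)^N\le(24\rho)^N.$$
As $\|q_{\mathcal A}\|\ge1$, it follows that $\frac12\|q_{\mathcal A}-\tilde q_{\mathcal A}\|\le\mathrm{err}(N)$. Together with (6), this proves (4).

Finally, a binomial variable with mean $\lambda$ equals $j\ge1$ with probability at most $\lambda^j/j!\le(e\lambda/j)^j$. Since $24e/150<1/2$, the left side of (5) is at most $\sum_{j>\omega/10}2^{-j}\le2^{1-\omega/10}$. ∎

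For a channel $W$, let $I(W)$ be its mutual information under the uniform input. A *Dirichlet channel* is a random channel whose rows are independent and uniform on the simplex.

**Lemma 6.** *A Dirichlet channel from $[\alpha]$ to $[m]$ with $m\ge25$ satisfies $\Pr\{I(W)<\frac12\}\le1350/\alpha$.*

*Proof.* Let $D_x$ be the divergence of row $x$ from the uniform PD, and let $\bar D$ be that of the average row, both in nats. Then $I(W)\ln2=\frac1\alpha\sum_xD_x-\bar D$.

Each entry of $W$ has the Beta$(1,m-1)$ law. This gives
$$\mathbb E\,W(y|x)^2=\frac2{m(m+1)},\qquad\mathbb ED_x=1+\ln m-\sum_{i=1}^m\frac1i\ge0.4 .$$
Moreover, $0\le D_x\le\ln\big(m\sum_yW(y|x)^2\big)$. Since $\ln^2t\le t$ for $t\ge1$, we get $\mathbb ED_x^2\le2$. By Chebyshev's inequality, $\frac1\alpha\sum_xD_x<0.36$ has probability at most $1250/\alpha$.

Bounding $\bar D$ by the $\chi^2$-divergence gives $\mathbb E\bar D\le1/\alpha$. Thus $\bar D>0.01$ has probability at most $100/\alpha$. The claim follows from $0.35>\frac12\ln2$. ∎

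**Lemma 7.** *Draw a channel at random, independently of $X^n$, such that with probability at least $0.99$ it is one of Bob's channels in $\mathfrak S$. Let $\bar Y^n$ be the result of applying this one channel to all symbols of $X^n$.*

*a) Suppose that for some state $t$, a stochastic map produces $\tilde Y^n$ from $Z_t^n$ with $\mathrm{TV}(P_{X^n\tilde Y^n},P_{X^n\bar Y^n})\le0.01$. Then $\ell(\mathfrak S,n)=0$.*

*b) In any case, $\ell(\mathfrak S,n)\le4I(X^n;\bar Y^n)$.*

*Proof.* Consider a $\frac1{10}$-good protocol with $\ell:=\log|\mathcal K|\ge1$. On input $(M,\bar Y^n)$, Bob's decoder fails with probability at most $0.11$.

a) By running this decoder on $(M,\tilde Y^n)$, Eve finds $K_{\rm A}$ with probability at least $0.88$. But the security index is the divergence of $P_{K_{\rm A}MZ_t^n}$ from $P_{\rm unif}\times P_{MZ_t^n}$. By Pinsker's inequality, she succeeds with probability at most $\frac12+\sqrt{0.05\ln2}<0.7$. This is a contradiction.

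b) The security condition, data processing, and Fano's inequality give
$$\ell\le H(K_{\rm A}|M)+0.1\le I(X^n;\bar Y^n)+0.11\ell+h(0.11)+0.1 .$$
As $h(0.11)<0.5$ and $\ell\ge1$, it follows that $0.29\,\ell\le I(X^n;\bar Y^n)$. ∎

### C. Proof of Main Results

**Proof of Theorem 1.** Let $n\ge2$. We construct lists for Lemma 3. Choose $t$ with $H(X|Z_t)\le H^*+1/n$, write $Z:=Z_t$, and define
$$\mu_z(x):=\Big(1-\frac1n\Big)P_{X|Z}(x|z)+\frac1{n|\mathcal X|}.$$
Symbols $y$ and $z$ of probability zero are ignored. Since $n\log\frac n{n-1}\le2$,
$$H^*\le-\mathbb E\log\mu_Z(X)\le H^*+3/n.\tag{9}$$

Let $\Theta:=[18an^2]\cup\{\infty\}$, so that $\log|\Theta|\le4\Lambda$. Given $y^n$, let $x_{(y)}$ be the subsequence of $x^n$ at the positions where $y_i=y$. Define the conditional PD
$$Q(x^n|y^n):=\prod_{y\text{ occurring in }y^n}\ \frac1{|\Theta|}\sum_{\theta\in\Theta}\sum_zP_Z(z)\,Q_{\mu_z,\theta}(x_{(y)}).$$
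It does not depend on Bob's state.

*Step 1: use of degradedness.* Fix a state $r$, write $Y:=Y_r$, and take a joint PD with $X-Y-Z$. Set
$$p_y:=P_Y(y),\qquad \nu_y:=P_{X|Y}(\cdot|y),\qquad d_y:=\frac1\Lambda\sum_zP_{Z|Y}(z|y)\,D(\nu_y\|\mu_z)\in[0,1].$$
The Markov chain and (9) give
$$\Lambda\sum_yp_yd_y=-\mathbb E\log\mu_Z(X)-H(X|Y)\ge C.\tag{10}$$
If $d_y\ge1/n$, let $\theta_y:=\lceil8(2a+np_y)/d_y\rceil$, so that $\theta_y\le9(2a+np_y)/d_y\le18an^2$. Otherwise, let $\theta_y:=\infty$. Define
$$F:=\sum_y\sum_zP_{Z|Y}(z|y)\log Q_{\mu_z,\theta_y}(X_{(y)}).$$

Since $P_Z(z)\ge p_yP_{Z|Y}(z|y)$, Jensen's inequality yields
$$\log Q(X^n|Y^n)\ge F-\sum_{y\text{ occurring in }Y^n}\log\frac{|\Theta|}{p_y}.$$
The probability that some $y$ with $p_y<2^{-4\Lambda}$ occurs is at most $nb2^{-4\Lambda}\le\epsilon$. Outside this event,
$$\log Q(X^n|Y^n)\ge F-8b\Lambda.\tag{11}$$

*Step 2: the mean of $F$.* If all $\theta_y$ were infinite, the Markov chain would give $\mathbb EF=n\,\mathbb E\log\mu_Z(X)$. Let $\Gamma_y$ be the expected gain of group $y$ over this choice, in nats.

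The group size $N_y$ is binomial with parameters $(n,p_y)$. Therefore
$$\mathbb E\sum_{j<N_y}j=\binom n2p_y^2,\qquad\mathbb E\sum_{j<N_y}j^2=\binom n2p_y^2+2\binom n3p_y^3\le\binom n2p_y^2(1+np_y).$$
Given $Y^n$, the symbols in $X_{(y)}$ are iid with PD $\nu_y$. For finite $\theta_y$, Lemma 4 implies
$$\Gamma_y\ge\binom n2\frac{p_y^2}{\theta_y}\Big(d_y-\frac{4(a+1+np_y)}{\theta_y}\Big)\ge\frac{n^2p_y^2d_y}{8\theta_y}\ge\frac{n^2p_y^2d_y^2}{72(2a+np_y)}.$$
For infinite $\theta_y$, we have $\Gamma_y=0$, and the last expression is at most $p_y$. The Cauchy–Schwarz inequality and (10) now give
$$\sum_y\Gamma_y\ge\frac{n^2(\sum_yp_yd_y)^2}{72(2ab+n)}-1\ge\Gamma-1,\qquad\Gamma:=\frac{C^2n^2}{144\Lambda^2(n+ab)}.$$
The gains are nonnegative, so conversion to bits does not decrease them. By (9),
$$\mathbb EF\ge-nH^*+\Gamma-4.\tag{12}$$

*Step 3: concentration.* By permutation invariance, deleting one entry from a sequence of length at most $n$ divides its $Q_{\mu_z,\theta}$-probability by a number in $[1/(an^2),1]$. Deleting one pair $(X_i,Y_i)$ therefore increases $F$ by an amount in $[0,2\Lambda]$. Hence replacing one pair changes $F$ by at most $2\Lambda$. Lemma 1.1 gives
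$$\Pr\{F<\mathbb EF-\Delta/2\}\le e^{-4.5\Lambda}\le\epsilon.\tag{13}$$

Set $u:=nH^*-\Gamma+8b\Lambda+\Delta$ and $\mathcal L(y^n):=\{x^n:Q(x^n|y^n)\ge2^{-u}\}$. These lists have size at most $2^u$. By (11)–(13), they miss $X^n$ with probability at most $2\epsilon$ in every state.

Lemma 3 thus gives $\lfloor\Gamma-8b\Lambda-5\Delta\rfloor$ key bits at blocklength $3n$, whenever this number is positive. Otherwise, a constant key is used. For a given blocklength $n\ge6$, apply this result to $\lfloor n/3\rfloor\ge n/4$. This proves (1) for large enough $A_1$. For $n<6$, the right side of (1) is then negative. ∎

**Proof of Theorem 2.** The constant $a_0$ is taken sufficiently large throughout.

*Part a)* Define
$$\alpha:=\min\Big\{a,\Big\lfloor\frac b{200\log b}\Big\rfloor\Big\},\qquad L:=\Big\lfloor\frac{b-1}{2\alpha}\Big\rfloor,\qquad m:=\alpha L,\qquad\eta:=\frac{2c}{\sqrt\alpha}.$$
Then $\alpha$ is large, $2m+1\le b$, and
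$$L\ge80\log b,\qquad m\ge b/4,\qquad\alpha\ge a/(400\log b).\tag{14}$$

*The source.* Let $X$ be uniform on $[\alpha]$. A state is a pair $(W,\phi)$, where $W$ is a channel from $[\alpha]$ to $[m]$ with $I(W)\ge\frac12$, and $\phi:[\alpha]\times[L]\to[m]$ is a bijection. A flag $J$ is drawn independently of $X$, and the outputs are as follows.

| $J$ | Probability | $Y$ | $Z$ |
|---|---|---|---|
| 0 | $2c$ | $(0,Y')$ with $Y'$ drawn from row $X$ of $W$ | $*$ |
| 1 | $\eta$ | $(1,\phi(X,U))$ with $U$ independent and uniform on $[L]$ | $X$ |
| 2 | $1-2c-\eta$ | $*$ | $*$ |

Eve's channel is the same in all states, and in each state $Z$ is a function of $Y$. Hence the source is degraded. Its capacity is at least $c$, because $I(X;Y)-I(X;Z)=2cI(W)$.

*Bob's averaged observation.* Let $W$ be a Dirichlet channel and $\phi$ an independent uniform bijection. By Lemma 6, this choice meets the assumption of Lemma 7.

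Put $\mathcal B_{x,j}:=\{i:X_i=x,\ J_i=j\}$ for $j\in\{0,1\}$, and set $\theta_0:=m$ and $\theta_1:=L$. By Lemma 2, given $X^n$ and $J^n$, the sequence $\bar Y^n$ can be generated in two stages:

1. Partition the sets $\mathcal B_{x,j}$ independently, each by the law of type $j$ with parameter $\theta_j$.
2. Give the blocks with flag 0 iid uniform labels in $[m]$. Give the blocks with flag 1 uniformly random distinct labels in $[m]$.

The second stage uses only the flags and the partition. It does not otherwise depend on $X^n$.

*Eve's simulation.* Call position $i$ revealed if $Z_i\ne*$. Eve draws her own flags, independently across positions. At a revealed position, she chooses 0 or 1 with equal probability. Elsewhere, she chooses $0,1,2$ with probabilities
$$\frac{2c-\eta/2}{1-\eta},\qquad\frac{\eta/2}{1-\eta},\qquad\frac{1-2c-\eta}{1-\eta}.$$
Her flags have the same joint law with $X^n$ as the true flags. From now on, the sets $\mathcal B_{x,j}$ refer to her flags. Given $X^n$ and these flags, the positions with flag $j$ are revealed independently with probability $\beta_j$, where
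$$\beta_0=\frac1{2\sqrt\alpha},\qquad\beta_1=\frac12,\qquad\beta_0^2\theta_0=\beta_1^2\theta_1=\frac L4 .$$

Eve knows the revealed part $\mathcal A_{x,j}$ of each $\mathcal B_{x,j}$. She partitions these parts independently by the PDs $\tilde q$ of Lemma 5, and makes every unrevealed position a singleton. She then performs the second stage above and obtains $\tilde Y^n$. If there are more than $m$ blocks with flag 1, she labels them arbitrarily.

Each $|\mathcal A_{x,j}|$ is binomial with mean $n\eta/(2\alpha)=nc/\alpha^{3/2}$. This is at most $(L/4)/150$ whenever
$$n\le\frac{m\sqrt\alpha}{600c}.\tag{15}$$
Apply (4) conditionally on $X^n$ and the flags, sum over the $2\alpha$ pairs $(x,j)$, and take the expectation using (5). The labeling stage cannot increase the distance. Hence
$$\mathrm{TV}(P_{X^n\tilde Y^n},P_{X^n\bar Y^n})\le2\alpha\cdot2^{1-L/40}\le4/b\le0.01 .$$
Lemma 7a gives $\ell(\mathfrak S,n)=0$. By (14), condition (15) holds for all $n\le n_0/(48000\sqrt{\log b})$.

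*Part b)* For the lower bound, write $n=Tn_0$. Since $n_0\le ab\le b^2$, we have $n+ab\le2Tab$ and $\Lambda\le\log(Tb^4)$. With $C$ replaced by $c$, the first term in (1) is at least $Tb/(2A_1\Lambda^2)$. The second term lies between $b$ and $2A_1\Lambda^{3/2}\sqrt T\,b$.

The first term is therefore at least twice the second if $T\ge64A_1^4\Lambda^7$. This holds for all $T\ge A_2\log^7b$ when $A_2$ is large enough. Their difference is then at least $b$, and at least half of the first term.

For the upper bound, let $X$ be uniform on $[a]$ and let $Z$ be constant. The states are the channels $W$ from $[a]$ to $[m]$ with $I(W)\ge\frac12$, where now $m:=b-1$. Bob receives the output of $W$ with probability $2c$, and $*$ otherwise. This source is degraded and has capacity at least $c$.

Let $W$ be a Dirichlet channel. For an unerased position $i$, let $N_i$ count the earlier positions with the same pair $(X_i,\bar Y_i)$. By Lemma 2, given $X^n$, the erasure pattern, and the earlier outputs, the observed output at position $i$ has probability at most $(1+N_i)/m$. Comparing with iid uniform outputs and using $\log(1+N_i)\le N_i$ gives
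$$I(X^n;\bar Y^n)\le\mathbb E\sum_{i\text{ unerased}}N_i=\binom n2\,\frac{(2c)^2}a\cdot\frac2{m+1}\le\frac{4c^2n^2}{ab}.$$
Lemmas 6 and 7b complete the proof. ∎

**Proof of Theorem 3.**

*Part a)* The last source above has constant $Z$. For $a=b=k$ and $c=\frac14$, it satisfies $\ell(\mathfrak S,n)\le n^2/k^2$. This gives the lower bound.

For the upper bound, suppose that $P_{XY,s}$ is within $\mathrm{TV}\le\tau\le\frac12$ of a product PD. Lemma 1.3 gives $\frac14\le I(X;Y_s)\le4\tau\log k+3h(\tau)$. Hence $\tau\ge1/(20\log k)$ for large $k$.

We use a folklore reduction from testing to key agreement. Alice draws a uniform key bit. Depending on it, she publishes either her first $n$ samples or her next $n$ samples. The message is independent of the key. Bob pairs the message with his first $n$ samples and applies the test of Lemma 1.4. Thus $n=O(k\log^2k)$ suffices.

*Part b)* The lower bound is Theorem 2a with $a=b=k$ and $c=\frac14$.

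For the upper bound, take $n=\lceil B(k\log k)^{3/2}\rceil$ with a constant $B$. For large $k$, we have $n\le k^2$, $\Lambda\le4\log k$, and $\sqrt{n\Lambda}\le k$. The right side of (1) is then at least
$$\Big(\frac{B^2}{512A_1}-8A_1\Big)k\log k,$$
which exceeds 1 for a suitable $B$.

*Part c)* For the lower bound, let $X$ be uniform on $[k]$ and consider two kinds of states. In the first kind, Bob has a channel $W$ from $[k]$ to $[k]$ with $I(W)\ge\frac12$, and $Z$ is constant. In one further state $t$, we have $Y=X$, while $Z=X$ with probability $\beta:=1/(4\log k)$ and $Z=*$ otherwise. This source is state-wise degraded, and $R(\mathfrak S)\ge\frac12-\frac14$.

Let $\bar Y^n$ come from a Dirichlet channel. In state $t$, Eve simulates it as in Theorem 2a, using only type 0 partitions with $\theta=k$. Here $\omega=k/(16\log^2k)$, and the mean number of revealed positions for each $x$ is $n\beta/k$. This is at most $\omega/150$ if $n\le k^2/(600\log k)$. By Lemma 5, the simulation error is then at most $k2^{1-\omega/10}$, which tends to zero. Lemmas 6 and 7a give $\ell(\mathfrak S,n)=0$.

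The upper bound is the standard type counting argument [16], and it applies to every source with $R(\mathfrak S)\ge\frac14$. Set $u_0:=n(H^*-\frac14)+\Delta$. Let $\mathcal L(y^n)$ contain all $x^n$ whose empirical conditional entropy satisfies $n\hat H(x^n|y^n)\le u_0$. Then $|\mathcal L(y^n)|\le(n+1)^{k^2}2^{u_0}$.

Since $n\hat H(x^n|y^n)\le-\log P^n_{X|Y,s}(x^n|y^n)$, inequality (2) shows that the list misses $X^n$ with probability at most $2\epsilon$. Lemma 3 gives
$$\big\lfloor n/4-k^2\log(n+1)-5\Delta\big\rfloor$$
key bits at blocklength $3n$. This is positive for $n=\lceil20k^2\log k\rceil$ and large $k$. ∎

## V. Conclusion

For degraded compound sources with one marginal state, large alphabet sizes $a\le b$, and capacity at least $c\in[a^{-1/2},\frac14]$, the worst-case blocklength of one-way SK generation is $b\sqrt a/c$, up to logarithmic factors. At this point, Bob's gain from repeated symbols overtakes his cost of matching Eve's knowledge. Before it, there are sources on which Eve can simulate Bob, although her observation is a function of his in every state.

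For equal alphabet sizes and rate $1/4$, the exponent of the blocklength is $1$ if Eve has no source observation, $3/2$ under degradedness across states, and $2$ under state-wise degradedness. The exact logarithmic factors, a matching converse for $a>b$, and the corresponding question for interactive communication remain open.
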